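# Multiparametric Linear Programs That Cannot Be Approximated with Small Size and Small Circuit Imbalance

Claude

*Autonomous unpublished manuscript*

We show that multiparametric linear programs are exponentially more expressive than max-flow problems with parametric capacities, and more generally than programs with small subdeterminants or small circuit imbalance. We give an explicit program with $n$ right-hand-side parameters, $O(n)$ constraints and coefficients $0,\pm1$. Suppose that its value is approximated within a factor $\alpha$ on the unit cube by a second program, having a fixed real matrix and objective and right-hand sides affine in the parameters. If the second program has $N$ constraints and circuit imbalance $\kappa$, then $\alpha\kappa N\ge 2^{\Omega(n^{1/42})}$.

Consequences are drawn for networks with side constraints, for extended formulations, and for monotone projections of bipartite matching.

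## 1. Introduction

This paper asks how much of multiparametric linear programming can be expressed with well-behaved constraint matrices. Let $A$ be a real matrix with columns $A_1,\dots,A_N$, let $c$ be a real vector, and let $b_1,\dots,b_N$ be real affine functions of a parameter vector $\lambda$. By a *program* we mean a problem

$$P(\lambda):\quad \max\ c\cdot p\quad\text{subject to}\quad A_i\cdot p\le b_i(\lambda),\quad i=1,\dots,N.$$

Its optimal value is written $V(\lambda)$. A parameter may occur in any number of constraints, and no bound is placed on the numbers in $b$ and $c$.

A nonzero vector of a subspace is *elementary* if its support is minimal. The *circuit imbalance* $\kappa$ of the program is the largest ratio $|x_i/x_j|$ of two nonzero entries of an elementary vector of $\ker A$, with $\kappa=1$ if $\ker A=0$. This is a standard condition number of linear programming [3, 4]. If $A$ is integer and its subdeterminants are at most $\Delta$ in absolute value, then $\kappa\le\Delta$ by Cramer's rule. Thus $\kappa=1$ for network flow problems and all other totally unimodular programs.

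Somers and Adler [16] analyzed the max-flow problem in which each of $n$ parameters is the capacity of one arc. They found that $V$ has at most $2^n$ linear pieces, and compared the problem with the general multiparametric linear program, which they took to be harder. Counting pieces does little to confirm this, since one parameter can already produce exponentially many pieces in linear programs [12] and in network problems [2]. We ask instead whether a general program can be *replaced* by a network of moderate size, or at least by a program of moderate size and imbalance, with roughly the same value.

The answer is no, and the following function shows it. For an integer $d\ge1$ put $D=2d+1$. Let $q$ be the least power of two with $q\ge 9D^2+2$, and put $w=q-2$. Arrange nodes in rows $0,1,\dots,d(D+1)$. Row $0$ consists of a *root* $o$, and every other row has $w$ nodes. Let $m$ be the number of nodes, and let $R(v)$ be the row following that of $v$ (empty if $v$ is in the last row). A *label* is one of the numbers $1,\dots,\ell$, where $\ell=96(mq)^3$.

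The parameters are $\lambda_0$, the *node parameters* $\lambda(v,a)$, and the *link parameters* $\lambda(v,a,v',a')$, where $a,a'$ are labels and $v'\in R(v)$. Their number is $n=\Theta(d^{42})$, while $m=\Theta(d^4)$. Define

$$f(v,a)=\lambda(v,a)+\sum_{v'\in R(v)}\min_{a'}\{\lambda(v,a,v',a')+f(v',a')\},$$

$$F(\lambda)=\min\{\lambda_0,\ \min_a f(o,a)\}.\tag{1}$$

By induction on the rows, $F(\lambda)$ is the maximum of $u$ over all real $u,f,g$ satisfying

$$\begin{aligned}
u&\le\lambda_0,& u-f(o,a)&\le0,\\
f(v,a)-\sum_{v'\in R(v)}g(v,a,v')&\le\lambda(v,a),\quad& g(v,a,v')-f(v',a')&\le\lambda(v,a,v',a').
\end{aligned}\tag{2}$$

This program has $n+\ell$ constraints, its coefficients are $0,\pm1$, and each parameter occurs once.

**Theorem 1.** *Suppose that a program with $N$ constraints and circuit imbalance $\kappa$ satisfies*

$$F(\lambda)\le V(\lambda)\le\alpha F(\lambda)\qquad\forall\lambda\in[0,1]^n.$$

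*Then*

$$\alpha\kappa^2N^3>\frac{2^d}{24(m+1)}=2^{\Omega(n^{1/42})}.\tag{3}$$

The new step in the proof is Theorem 3. It extracts from such a program an identity whose coefficients are bounded in terms of $\alpha$, $\kappa$ and $N$, whatever the magnitudes in $b$ and $c$. To rule out the identity we adapt an argument of Göös et al. [7] from proof complexity, together with the junta method of [8, 9, 11]. We prove the versions that we need.

Section 2 treats identities in which every summand depends on few nodes. Section 3 reduces the general case to that one. Section 4 gives applications and compares the result with earlier lower bounds.

Two standard facts will be used.

(E1) Every vector $x$ of a subspace is a sum of elementary vectors of that subspace which *conform* to $x$: each of their nonzero entries has the sign of the corresponding entry of $x$ [15].

(E2) The ratios of nonzero entries of an elementary vector $y$ of the row space of $A$ are also at most $\kappa$ in absolute value [3]. Indeed, the columns outside the support of $y$ span a hyperplane of the column space. For distinct $i,j$ in the support, this hyperplane contains $y_jA_i-y_iA_j$. Expressing that vector in a basis chosen from those columns gives an elementary vector of $\ker A$ with entries $y_j$ and $-y_i$.

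We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The incidence vector of a set $Z$ of parameters is $\mathbf 1_Z$. The unit vector of a parameter $e$ is $\mathbf 1_e$, and that of $\lambda_0$ is $\mathbf 1_0$.

## 2. The bounded width case

A *configuration* $z$ gives each node one of $q$ *states*: *idle*, *stuck*, or a *pointer* $j\in\{1,\dots,w\}$, which points to the $j$th node of the next row. We call $z$ *regular* if the root is not idle, the last row contains no pointer, and no pointer points to an idle node.

A *term* prescribes the states of some nodes, and its *width* is the number of these nodes. As a function of $z$, it equals $1$ when the prescription is met and $0$ otherwise. A term is *stuck* if it prescribes that some node be stuck.

**Theorem 2.** *Let $H$ be a linear combination of stuck terms, and let $J$ be a nonnegative combination of terms that are not stuck, all of width at most $D$. Suppose that*

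$$|H(z)-J(z)-1|\le\tfrac14$$

*for every regular $z$. Then $1+J(z)\ge2^d$ for some regular $z$.*

**Proof.** On regular configurations we have

$$\tfrac34(1+J)\le H\le\tfrac54(1+J).\tag{4}$$

For $k=0,\dots,d$ we find a regular $z$ such that $1+J(z)\ge2^k$, all stuck nodes lie in row $k(D+1)$, and all later rows are idle. For $k=0$, let the root be stuck and all other nodes idle.

Given such a $z$ with $k<d$, put $h=1+J(z)$ and call the next $D+1$ rows *new*. Order the nodes of each new row uniformly at random, independently for different rows. The nodes in position $i$ form *track* $i$. For $t=1,\dots,w$, obtain $z(t)$ from $z$ as follows.

(i) On each of the tracks $1,\dots,t$, the last node becomes stuck and every other node points to its successor.

(ii) The nodes that were stuck in $z$ now point to the first node of track $1$.

Every $z(t)$ is regular and has the shape required for $k+1$. Let $\Phi(t)=\mathbb E\,H(z(t))$.

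A term of $J$ which is satisfied by $z$ involves no stuck node of $z$. It is therefore satisfied by $z(1)$ unless it involves a node of track $1$, and this has probability at most $D/w\le1/9$. By (4),

$$\Phi(1)\ge\tfrac34\cdot\tfrac89\,h=\tfrac23h.\tag{5}$$

We claim that $\Phi$ agrees on $1,\dots,w$ with a polynomial of degree at most $D$ which vanishes at $0$. It suffices to consider one stuck term. We may assume that it prescribes a stuck node in the last new row, since otherwise it is never satisfied.

Some other new row $r$ contains no node of the term. The states before row $r$ depend only on the orderings of rows up to $r$, and the states after row $r$ depend only on the later orderings. Hence the probability of satisfying the term is the product of an earlier and a later factor.

For the later factor, condition on the partition of the later new rows into tracks, but not on the numbering of these tracks. Either the prescription is impossible, or it asks that $i$ given tracks be among the first $t$ and that $j$ other given tracks not be. This has probability

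$$\frac{(t)_i\,(w-t)_j}{(w)_{i+j}},$$

where $(t)_i=t(t-1)\cdots(t-i+1)$. The stuck node gives $i\ge1$, so this polynomial vanishes at $t=0$.

For the earlier factor, condition in the same way on the new rows up to $r$, and also on which track is track $1$. The probability is then zero or of the form $(t-1)_{i'}(w-t)_{j'}/(w-1)_{i'+j'}$. In each factor the degree is at most the number of nodes of the term that it concerns. The claim follows, and we now let $\Phi$ denote the polynomial.

The numbers $\Phi(0),\dots,\Phi(w)$ are nonnegative; let $B$ be the largest. Let $\beta$ be the maximum of $|\Phi'|$ on $[0,w]$, so that $|\Phi|\le B+\beta/2$ on that interval. Markov's inequality for polynomials of degree at most $D$ states that $\beta\le(2D^2/w)\max_{[0,w]}|\Phi|$. Thus $\beta\le\frac29(B+\beta/2)$, that is, $B\ge4\beta$.

Since $\beta\ge\Phi(1)-\Phi(0)$, (5) gives $B\ge\frac83h$. By (4), some outcome of some $z(t)$ has $1+J(z(t))\ge\frac45\cdot\frac83h>2h$. □

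**Note.** Theorem 2 is a version, tolerating an additive error, of the result in [7] that low-degree Sherali–Adams refutations of the sink-of-DAG principle need exponential coefficients. The plan of making $J$ grow in stages is taken from that paper. The use of Markov's inequality follows [13].

## 3. The general case

We first connect configurations with the function $F$, using the indexing device of Raz and McKenzie [14]. A *labelling* $\sigma$ gives each node $v$ a label $\sigma_v$. A *table* $\tau$ gives each pair $(v,a)$ a state $\tau(v,a)$. Together they determine the configuration $\tau[\sigma]$ in which $v$ has state $\tau(v,\sigma_v)$.

Let $S(\sigma)$ consist of all parameters $(v,\sigma_v)$ and $(v,\sigma_v,v',\sigma_{v'})$. Let $Z(\tau)$ consist of:

(i) the node parameters $(v,a)$ for which $\tau(v,a)$ is stuck, or is idle with $v=o$, or is a pointer with $v$ in the last row;

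(ii) the link parameters $(v,a,v',a')$ for which $\tau(v,a)$ points to $v'$ and $\tau(v',a')$ is idle.

These definitions have the following immediate consequence.

(R) If $\tau[\sigma]$ is regular, then every element of $S(\sigma)\cap Z(\tau)$ is a node parameter whose node is stuck in $\tau[\sigma]$.

Call a program an *$\alpha$-separator* if $b$ is linear and the following hold for all $\lambda\ge0$, $\sigma$ and $\tau$:

(S1) $0\le V(\lambda)\le\alpha\lambda_0$;

(S2) $V(\lambda)=0$ whenever $\lambda$ vanishes on $S(\sigma)$;

(S3) $V(\mathbf 1_0+\mathbf 1_{Z(\tau)})\ge1$.

For any program, put $X=\{x\ge0\mid Ax=c\}$ and $L_x(\lambda)=x\cdot b(\lambda)$. Where $V(\lambda)$ is finite, it equals $\min_{x\in X}L_x(\lambda)$, and the minimum is attained at a vertex. At each such $\lambda$ fix an optimal solution $p(\lambda)$, with slack vector $s(\lambda)=b(\lambda)-A^{T}p(\lambda)\ge0$. Then

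$$x\cdot s(\lambda)=L_x(\lambda)-V(\lambda)\qquad\forall x\in X.\tag{6}$$

**Lemma 1.** *Under the hypothesis of Theorem 1, there is an $\alpha$-separator with at most $N$ constraints and circuit imbalance at most $\kappa$.*

**Proof.** The function $F$ satisfies (S1) with $\alpha=1$. If $\lambda$ vanishes on $S(\sigma)$, then $f(v,\sigma_v)=0$ for all $v$, which gives (S2).

At $\lambda=\mathbf 1_0+\mathbf 1_{Z(\tau)}$ we have $f(v,a)\ge1$ whenever $\tau(v,a)$ is not idle. This is clear if $(v,a)\in Z(\tau)$. Otherwise $\tau(v,a)$ points to some $v'$. For each $a'$, either the link parameter equals $1$ or, by induction from the last row, $f(v',a')\ge1$. Since idle pairs $(o,a)$ lie in $Z(\tau)$, it follows that $F$ satisfies (S3).

It remains to make $b$ linear. As $V(0)=0$, (6) shows that $X_0=\{x\in X\mid L_x(0)=0\}$ is obtained from $X$ by setting $x_i=0$ whenever $s_i(0)>0$. Fix $\lambda\ge0$. As $\varepsilon\downarrow0$ we have $V(\varepsilon\lambda)\to0$, whereas $L_x(\varepsilon\lambda)$ has a positive limit at each of the finitely many vertices outside $X_0$. Hence, for small $\varepsilon>0$,

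$$V(\varepsilon\lambda)/\varepsilon=\min_{x\in X_0}x\cdot(b(\lambda)-b(0)).$$

By duality this is the value of the program which keeps the constraints with $s_i(0)=0$ and gives them right-hand sides $b_i(\lambda)-b_i(0)$. Since $F$ is positively homogeneous, this value lies between $F(\lambda)$ and $\alpha F(\lambda)$. Deleting constraints does not increase $\kappa$. □

**Theorem 3.** *Let an $\alpha$-separator have $N$ constraints and circuit imbalance $\kappa$. Then there are $K\le2N^2$ triples of functions*

$$\varphi_k(\sigma)\in[0,1],\qquad \psi_k(\tau)\in[-\alpha\kappa^2N,\ \alpha\kappa^2N],\qquad e_k(\tau)\in Z(\tau)$$

*such that, for all $\sigma$ and $\tau$:*

(a) $1+\sum_{k=1}^K\varphi_k(\sigma)\psi_k(\tau)=0$;

(b) *if $\varphi_k(\sigma)\psi_k(\tau)<0$, then $e_k(\tau)\in S(\sigma)$.*

**Proof.** Every $L_x$ is linear and nonnegative on the orthant, so its coefficients are nonnegative. Choose a vertex $x^0$ of $X$ which is optimal when $\lambda_0=1$ and all other parameters have a sufficiently large common value. There are finitely many vertices, so (S1) forces

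$$L_{x^0}(\lambda)=\alpha_0\lambda_0\quad\text{with}\quad\alpha_0\le\alpha.$$

Number the constraints so that the support of $x^0$ is $I=\{1,\dots,h\}$ and $x^0_1\le\dots\le x^0_h$.

For each $\sigma$, let $x^\sigma\in X$ be optimal at the point which is $0$ on $S(\sigma)$ and $1$ elsewhere. By (S2), $L_{x^\sigma}$ involves only parameters in $S(\sigma)$. Put

$$\delta=x^\sigma-x^0\in\ker A.$$

For each $\tau$, write $Z=Z(\tau)$ and $\mu=V(\mathbf 1_0+\mathbf 1_Z)\ge1$, and put

$$y=s(\mathbf 1_0+\mathbf 1_Z)-s(\mathbf 1_0)-\sum_{e\in Z}s(\mathbf 1_e).$$

Since $b$ is linear, $y$ lies in the row space of $A$.

We have $V(\mathbf 1_0)=0$ by (S2), and $V(\mathbf 1_e)=0$ for $e\in Z$ by (S1). Thus (6) gives

$$x^0\cdot s(\mathbf 1_0+\mathbf 1_Z)=\alpha_0-\mu,\qquad x^0\cdot s(\mathbf 1_0)=\alpha_0,\qquad x^0\cdot s(\mathbf 1_e)=0.$$

All vectors in these products are nonnegative, so

$$x^0\cdot y=-\mu,\qquad x_i^0|y_i|\le\alpha\quad\forall i\in I.\tag{7}$$

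Let $e(i,\tau)$ be an element $e\in Z$ with $s_i(\mathbf 1_e)>0$ if there is one, and any element of $Z$ otherwise. ($Z$ is nonempty because $\mu>V(\mathbf 1_0)$.) Then

$$x_i^\sigma>0\ \text{ and }\ y_i<0\quad\Longrightarrow\quad e(i,\tau)\in S(\sigma).\tag{8}$$

Indeed, $x^\sigma\cdot s(\mathbf 1_0)=0$ gives $s_i(\mathbf 1_0)=0$. Therefore $y_i<0$ implies $s_i(\mathbf 1_e)>0$ for $e=e(i,\tau)$. Hence $L_{x^\sigma}(\mathbf 1_e)=x^\sigma\cdot s(\mathbf 1_e)>0$, and $e\in S(\sigma)$.

The summands of the identity $\delta\cdot y=0$ may be arbitrarily large, so we keep only part of it. By (E1), fix a decomposition of $\delta$ into conforming elementary vectors of the kernel, and one of $y$ into conforming elementary vectors of the row space. For $j\in I$ define:

- $\xi^j$, the sum of the components of $\delta$ having a negative entry at one of the indices $1,\dots,j$;
- $\eta^j$, the sum of the components of $y$ whose largest nonzero index within $I$ is $j$.

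Thus $\xi^j$ depends only on $\sigma$, $\eta^j$ depends only on $\tau$, and $\xi^j\cdot\eta^j=0$.

Each component in $\xi^j$ has maximum norm at most $\kappa$ times the absolute value of one of its negative entries among $1,\dots,j$. By (E2), each component in $\eta^j$ has maximum norm at most $\kappa$ times the absolute value of its $j$th entry. Using conformity, the inequality $\delta_i^-\le x_i^0$, and (7), we get

$$\|\xi^j\|_\infty\le\kappa\sum_{i\le j}\delta_i^-\le\kappa Nx_j^0,\qquad
\|\eta^j\|_\infty\le\kappa|y_j|\le\frac{\kappa\alpha}{x_j^0}.\tag{9}$$

Moreover, for every $i$,

$$\sum_{j\in I}(\xi_i^j)^-\eta_i^j=\delta_i^-y_i.\tag{10}$$

For $i\notin I$ both sides vanish. For $i\in I$ we have $\eta^j_i=0$ when $j<i$, and $(\xi^j_i)^-=\delta_i^-$ when $j\ge i$, while $\sum_j\eta^j_i=y_i$.

Now sum the equations $\xi^j\cdot\eta^j=0$ over $j\in I$. By (7), (10) and the formula $\delta_i^-=x_i^0-\min(x_i^0,x_i^\sigma)$, the result is

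$$\mu+\sum_{i\in I}\min(x_i^0,x_i^\sigma)\,y_i+\sum_{j\in I}\sum_{i=1}^N(\xi_i^j)^+\eta_i^j=0.$$

Divide by $\mu$ and write the two kinds of summands as

$$\frac{\min(x_i^0,x_i^\sigma)}{x_i^0}\cdot\frac{x_i^0y_i}{\mu}
\qquad\text{and}\qquad
\frac{(\xi_i^j)^+}{\kappa Nx_j^0}\cdot\frac{\kappa Nx_j^0\eta_i^j}{\mu}.$$

There are at most $2N^2$ of them. In each, the first factor is a function $\varphi_k$ of $\sigma$ and the second is a function $\psi_k$ of $\tau$. Their ranges are as stated, by (7) and (9). This proves (a).

By conformity, a negative summand with index $i$ has $x_i^\sigma>0$ and $y_i<0$. Taking $e_k(\tau)=e(i,\tau)$, we obtain (b) from (8). □

To pass from Theorem 3 to Theorem 2 we need one more lemma. Let $\mathbb E_z$ denote the average over all pairs $(\sigma,\tau)$ with $\tau[\sigma]=z$. Under this distribution $\sigma$ is uniform.

**Lemma 2.** *Let $\varphi(\sigma)$ and $\psi(\tau)$ take values in $[0,1]$. There is a nonnegative combination $T$ of terms of width at most $2d$ such that*

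$$|\mathbb E_z[\varphi\psi]-T(z)|\le3\cdot2^{-d}\qquad\text{for every configuration } z.$$

**Proof.** Since $\varphi$ is an average of indicator functions, we may suppose that it is the indicator of a set of labellings. We divide this set into pieces.

As long as the remaining set has density at least $2^{-d}$ among all labellings, choose a maximal set $U$ of nodes on which a fraction at least $(2/\ell)^{|U|}$ of the remaining labellings agree. (The empty set qualifies.) Remove those labellings as a piece $Y$. Its density $\rho$ satisfies

$$2^{-d}(2/\ell)^{|U|}\le\rho\le\ell^{-|U|},$$

so $|U|\le d$. By maximality, any prescription of labels on $j$ nodes outside $U$ has probability at most $(2/\ell)^j$ in $Y$. The final remainder contributes less than $2^{-d}$ to $\mathbb E_z[\varphi\psi]$.

Fix a piece $Y$, and identify the $q$ states with the elements of the group $\mathbb Z_2^{\log_2q}$. Let $\chi$ range over the characters of the group of states of the nodes outside $U$. These take values $\pm1$. Let $|\chi|$ be the number of nodes on which $\chi$ depends, and put

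$$c_\chi(\tau)=\mathbb E_{\sigma\in Y}\,\chi(\tau[\sigma]).$$

Let $C_\tau$ be the term prescribing on $U$ the states common to all $\tau[\sigma]$, $\sigma\in Y$. The contribution of $Y$ to $\mathbb E_z[\varphi\psi]$ is $\rho\,\mathbb E_\tau[\psi(\tau)W_\tau(z)]$, where $\tau$ is uniform and

$$W_\tau(z)=q^m\Pr_{\sigma\in Y}(\tau[\sigma]=z)=q^{|U|}C_\tau(z)\Big(1+\sum_{\chi\ne1}c_\chi(\tau)\chi(z)\Big).\tag{11}$$

We use Bonami's inequality [1]: a multilinear polynomial $G$ of degree $j$ in independent uniform signs satisfies $\|G\|_r\le(r-1)^{j/2}\|G\|_2$ for $r\ge2$.

If $\chi=\prod_v\chi_v$ depends on $j\ge1$ nodes, then $c_\chi$ is such a polynomial in the signs $\chi_v(\tau(v,a))$ of those nodes. Its coefficients are probabilities which sum to $1$ and are at most $(2/\ell)^j$. Thus $\|c_\chi\|_2^2\le(2/\ell)^j$. With $r=3mq$ we obtain

$$\|c_\chi\|_r\le(2r/\ell)^{j/2}=(4mq)^{-j},$$

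and so $|c_\chi(\tau)|>(2mq)^{-j}$ has probability at most $2^{-3mq}$.

Call $\tau$ *good* if $|c_\chi(\tau)|\le(2mq)^{-|\chi|}$ for all $\chi\ne1$. There are at most $q^m$ characters and $W_\tau\le q^m$. Discarding the tables that are not good therefore changes the contribution of $Y$ by at most $\rho q^{2m}2^{-3mq}\le\rho2^{-d}$.

For good $\tau$ we have $\sum_{|\chi|=j}|c_\chi(\tau)|\le2^{-j}$, since at most $(mq)^j$ characters have $|\chi|=j$. Discard from (11) the characters with $|\chi|>d$. As $\mathbb E_\tau[q^{|U|}C_\tau(z)]=1$, this changes the contribution by at most another $\rho2^{-d}$.

In what remains of the bracket in (11), the numbers $|c_\chi|$ sum to at most $1$. The bracket is therefore a nonnegative combination of $1$ and functions $1\pm\chi$ with $|\chi|\le d$, and hence of terms of width at most $d$. Multiplying by $C_\tau$ gives terms of width at most $2d$. Summing over the pieces, whose densities total at most $1$, proves the lemma. □

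**Note.** Approximation of this kind originates in [8]. The partition and the Fourier estimates follow ideas of [9, 11]. What we need here is that the additive error be exponentially small at every $z$.

**Theorem 4.** *Every $\alpha$-separator with $N$ constraints and circuit imbalance $\kappa$ satisfies* (3).

**Proof.** Take the functions of Theorem 3 and put $B=\alpha\kappa^2N$. If (3) fails, then

$$3\cdot2^{-d}(m+1)KB\le\tfrac14.\tag{12}$$

Let $\psi_{kv}(\tau)$ equal $\psi_k(\tau)^-$ when $e_k(\tau)$ is a node parameter of $v$, and $0$ otherwise. By (R) and Theorem 3, for regular $z$,

$$\sum_{k,v}\mathbb E_z[\varphi_k\psi_{kv}]-\sum_k\mathbb E_z[\varphi_k\psi_k^+]=1,$$

and $\mathbb E_z[\varphi_k\psi_{kv}]=0$ unless $v$ is stuck in $z$.

Approximate each of these $(m+1)K$ averages by Lemma 2, scaled by $B$. Multiply the approximation of $\mathbb E_z[\varphi_k\psi_{kv}]$ by the term "$v$ is stuck". This does not increase its error on regular configurations.

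The first sum is now approximated by a combination $H_1$ of stuck terms of width at most $D$. Write the approximation of the second sum as $H_2+J$, where $H_2$ collects its stuck terms. By (12), $H=H_1-H_2$ and $J$ satisfy the hypothesis of Theorem 2. Since $H_2\ge0$, some regular $z$ then gives

$$2^d\le1+J(z)\le1+KB+\tfrac14\le\tfrac54+\tfrac1{24}2^d,$$

which is false for $d\ge1$. □

**Proof of Theorem 1.** Combine Lemma 1 and Theorem 4. □

**Remarks.** (1) Neither $N$ nor $\kappa$ can be omitted from (3). Program (2) has $\alpha=1$ and $N=O(n)$. On the other hand, we may unfold (1), reading each minimum as a series connection and each sum as a parallel connection. This gives a network with $2^{O(d^2\log d)}$ arcs whose max-flow value is $F$, so that $\alpha=\kappa=1$.

(2) Multiplying constraints by positive numbers does not change $V$. Hence (3) also holds with $\kappa$ replaced by its infimum over all such rescalings.

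(3) We have not tried to optimize the exponent $1/42$. We do not know whether the dependence on $\alpha$ can be removed.

## 4. Comparisons and ramifications concerning networks and other formulations

We return first to the comparison made in [16].

**Corollary 1.** *Suppose that $F\le V\le\alpha F$ on $[0,1]^n$.*

(a) *If $V$ is the max-flow value of a network with $M$ arcs whose lower and upper capacities are infinite or affine in $\lambda$, then $\alpha M\ge2^{\Omega(d)}$.*

(b) *If $V$ is the value of a program with $N$ constraints and an integer matrix whose subdeterminants are at most $\Delta$ in absolute value, then $\alpha\Delta N\ge2^{\Omega(d)}$.*

(c) *If that integer matrix has entries at most $C$ in absolute value, and becomes totally unimodular when $k$ rows and columns in all are deleted, then $\alpha N(CN)^k\ge2^{\Omega(d)}$.*

**Proof.** In (a), $N=O(M)$ and $\kappa=1$. In (b), $\kappa\le\Delta$. In (c), expansion along the $k$ exceptional lines bounds every subdeterminant by $(CN)^k$. □

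Thus the parametric max-flow problem is simpler than the general problem in a precise sense. The separation persists when parameters are shared among arcs, when a few side constraints with small integer coefficients are added, and when only a very rough approximation is required.

The result can also be stated for extended formulations. Write $F(\lambda)=\min\{\lambda\cdot\gamma\mid\gamma\in\Gamma\}$, where $\Gamma$ is the convex hull of the gradients of the linear pieces of $F$. The dual of (2) is an extended formulation of $\Gamma$ with $O(n)$ inequalities.

**Corollary 2.** *Let $Q=\{x\in\mathbb R^N_+\mid Ax=c\}$, where $A$ has circuit imbalance $\kappa$. If a linear map $\pi$ satisfies*

$$\Gamma\subseteq\pi(Q)\subseteq\alpha^{-1}\Gamma+\mathbb R^n_+,$$

*then* (3) *holds.*

**Proof.** The program with $b(\lambda)=\alpha\pi^T\lambda$ has value $\alpha\min_{x\in Q}\lambda\cdot\pi(x)$. For $\lambda\ge0$ this lies between $F(\lambda)$ and $\alpha F(\lambda)$. □

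Lower bounds obtained from the factorization theorem of Yannakakis [18], such as those of [5], apply to all linear programs at once. They therefore do not distinguish one class of matrices from another. The closest earlier separation that we have found in the literature is due to Fiorini and Pashkovich [6]. They proved that the bipartite perfect matching polytope needs exponential size as a projection of an *uncapacitated* flow polyhedron. They asked for lower bounds in the capacitated case, and for separations between modelling tools. Corollary 2 separates general linear programs from capacitated flows, and from every class with polynomially bounded subdeterminants or circuit imbalance.

Relations between nonnegative factorizations and monotone computation, including their sensitivity to the size of coefficients, were studied by Hrubeš [10]. Theorem 4 has a consequence in that setting. In the recurrence for $\min_af(o,a)$, replace each minimum by OR, each sum by AND, and each parameter by a Boolean variable. The resulting function $\mathcal B$ has a monotone circuit of size $O(n)$.

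**Corollary 3.** *Consider a bipartite multigraph with $M$ nodes on each side, in which every edge is either always present or is present when a specified variable is true. If it has a perfect matching exactly when $\mathcal B$ is true, then $M\ge2^{\Omega(d)}$.*

**Proof.** For $\lambda\ge0$, let a variable be true when its parameter is zero. Then $\mathcal B$ is true exactly when $\min_af(o,a)=0$.

Give each permanent edge cost $0$, and each other edge the parameter of its variable as cost. Join every two opposite nodes by a further edge of cost $\lambda_0$. The least cost of a perfect matching satisfies (S1) with $\alpha=M$. It satisfies (S2) and (S3) by the first part of the proof of Lemma 1. After duplicate edges are removed, it is the value of a totally unimodular program with linear right-hand sides and at most $(n+1)M^2$ constraints. Theorem 4 applies. □

These results concern representation by a single program whose matrix and objective do not depend on $\lambda$. They do not say that $F$ is hard to evaluate, since (1) evaluates it in $O(n)$ operations. Nor do they obstruct algorithms whose running time depends polynomially on $\log\Delta$ or $\log\kappa$ [3, 17]. They do show that a method whose effort is polynomial in $N$ and in $\Delta$ or $\kappa$ itself cannot be given a polynomial guarantee on all programs with $0,\pm1$ coefficients by such a reformulation.
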